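\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\bs}{\boldsymbol\sigma}
\newcommand{\bo}{\boldsymbol\omega}
\newcommand{\bc}{\mathbf c}

\title{\LARGE\bf Collapse of the Exploration Radius in Robust MPC-Based Policy Gradient, and Its Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the closed loop of a Robust Model Predictive Control (RMPC) scheme that chooses its own exploration radius, as proposed by Bahari Kordabad, Nejatbakhsh Esfahani and Gros to remove the bias of the deterministic policy gradient. For linear systems operating on constraints with one real unstable zero $\lambda$, we show that the radius follows, on a logarithmic scale, exactly the waiting-time recursion of a queue. This gives a sharp criterion for the exploration to die out, in any dimension and for any horizon. In a basic single-input class, the radius vanishes exponentially if and only if $\lambda<\mathrm e$. In the same class, the gradient estimate has the wrong sign for $2<\lambda<4$ even with exact advantage values, and with noisy values it diverges for every $\lambda\neq2$. Reducing the desired radius changes none of this. Raising one terminal back-off coefficient restores the full radius and the correct gradient without reducing the feasible set. We prove that no controller can sustain the exploration with a smaller margin.
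\end{abstract}

\section{INTRODUCTION}
Reinforcement Learning (RL) can tune the cost, model and constraints of a Model Predictive Control (MPC) scheme from closed-loop data~\cite{enmpc}. Since an MPC policy is deterministic, a natural tool is the deterministic policy gradient with a compatible advantage function~\cite{silver}. This method needs random perturbations of the input. Hard constraints can prevent these perturbations from being Centred and Isotropic (CI), and the gradient estimate is then biased. Gros and Zanon correct the critic using the mean and covariance of the restricted exploration~\cite{partII,acc}.

In \cite{source}, the policy is corrected instead. The constraints are tightened so that a ball of perturbations of the first input is feasible. The radius $\eta$ of this ball is a decision variable, which is maximised up to a desired value $\bar\eta$. The resulting Robust MPC (RMPC) has the same feasible set as the nominal MPC, and its gradient estimate is shown to be exact as $\bar\eta\to0$.

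These results treat the exploration one state at a time. They do not follow its effect on the states that are visited: continuity of the state distribution is an assumption in \cite{partII}, and later guarantees for vanishing exploration use noise of a prescribed scale~\cite{montenegro}. In the scheme of \cite{source}, however, each perturbation changes the room left for the next one. We therefore ask: \emph{does the exploration radius survive its own exploration, and is the gradient computed along the resulting trajectory correct?}

The closest work on the control side concerns adjustable uncertainty sets~\cite{zhang,kim}. In \cite{kim}, a disturbance of constant size is kept feasible by tightening against all future disturbances and using an invariant set for the state and the size jointly. Persistent excitation can also be enforced inside the MPC~\cite{lu}. These are sufficient designs, and they do not say what happens when only the first input is robustified. Zeros of active constraints are known to govern the deterministic dynamics of safety filters~\cite{choi,mousavi}. As in \cite{choi}, we regard the constraint slack as a nonnegative input.

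In this paper, we answer the question for linear systems whose active constraints have one real unstable zero. We reduce the RMPC loop exactly to Lindley's recursion~\cite{lindley}, classify its regimes, and show that the gradient estimate can point in the wrong direction or diverge, however small $\bar\eta$ is. We then find the exact amount of tightening that prevents this. The theory of the recursion is classical~\cite{asmussen}, and its power laws and the threshold $\mathrm e$ for a uniform multiplier are known from reflected multiplicative processes and on-off intermittency~\cite{sornette,heagy}. To our knowledge, the reduction, its consequences for the policy gradient and the sharp correction are new.

Section~\ref{sec:back} recalls the scheme and its estimator, and Section~\ref{sec:policy} solves the RMPC near the operating point. Section~\ref{sec:radius} gives the law of the radius. Section~\ref{sec:general} extends the collapse to other costs and terminal sets. Section~\ref{sec:grad} treats the gradient and Section~\ref{sec:fix} the correction. Two examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:conc} concludes.

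\section{Background}\label{sec:back}
Consider a system with state $s\in\mathbb R^n$, input $a\in\mathbb R^m$ and $m$ constraints:
\begin{align}\label{eq:plant}
s^+=As+Ba,\qquad \sigma:=\theta-Cs-Da\ge0 .
\end{align}
The bound $\theta\in\mathbb R^m$ is the RL parameter, $\sigma$ is the slack, and $D$ is invertible. State constraints of relative degree one take this form when written on $s^+$. With $E=BD^{-1}$ and $Z=A-EC$,
\begin{align}\label{eq:zero}
s^+=Zs+E(\theta-\sigma).
\end{align}
The eigenvalues of $Z$ are the invariant zeros of $(A,B,C,D)$. For pure input bounds ($C=0$), they are the poles. We assume that $1$ is not a zero. The \emph{operating point} $s_\theta=(I-Z)^{-1}E\theta$ is the steady state with all $m$ constraints active, as is typical in economic MPC. Data are collected, and derivatives are taken, at $\theta=0$. Constraints that are inactive at the operating point play no role in our local analysis and are omitted.

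For \eqref{eq:plant}, with a cost $\Phi_\theta$ and a terminal set $X_{\mathrm f}$, the RMPC of \cite{source} is:
\begin{subequations}\label{eq:rmpc}
\begin{align}
\min_{u,x,\nu}\ &-w\nu+\Phi_\theta(s,u)\\
\mathrm{s.t.}\ &x_{j+1}=Ax_j+Bu_j,\quad x_0=s,\\
&\sigma_j:=\theta-Cx_j-Du_j\ge c_j\nu,\quad 0\le j<N,\\
&x_N+A_K^{N-1}B\hat e\in s_\theta+X_{\mathrm f},\quad\forall\,\|\hat e\|\le\nu,\label{eq:term}\\
&0\le\nu\le\bar\eta .
\end{align}
\end{subequations}
The vector $c_0$ lists the Euclidean norms of the rows of $D$, and $c_j$ those of $C_KA_K^{j-1}B$. Here $A_K=A+BK$ and $C_K=C+DK$, where $K$ is the optional feedback suggested in \cite{source} for the sensitivities. The basic scheme has $K=0$. The weight $w$ is large.

We write $\hat\pi_\theta(s)$ for the optimal $u_0$ and $\eta$ for the optimal $\nu$. We write $r(s)$ for the largest feasible $\nu$ when the bound $\nu\le\bar\eta$ is dropped. The applied input is
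\begin{align}\label{eq:explo}
a_k=\hat\pi_\theta(s_k)+\hat e_k,\qquad \hat e_k=\eta_kv_k,
\end{align}
where the $v_k$ are independent and uniform in the unit ball. This setting is favourable to the scheme: the model and the tightening are exact, no projection is needed, and the exploration is exactly CI at every state.

Let $L$ be the true stage cost and $\gamma\in[0,1)$ the discount factor. Let $\mathcal A$ be the advantage function of $\hat\pi_\theta$ and $G=\nabla_\theta\hat\pi_\theta$. In the non-episodic setting of \cite{source}, the policy gradient is
\begin{align}\label{eq:g}
g=\Ex_s\big[G(s)\,\nabla_a\mathcal A(s,\hat\pi_\theta(s))\big],
\end{align}
where $s$ follows the steady-state law under $\hat\pi_\theta$.

We will study the estimator of $g$ for $m=1$. The compatible critic of \cite{source} is $\hat w(\bar\eta/\eta_k)^2G_k\hat e_k$. Let $\hat w_T$ be its least-squares fit to targets $Y_k\approx\mathcal A(s_k,a_k)$, $k<T$. The gradient estimate is then
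\begin{align}
\hat g_T&=\frac{\hat w_T}{T}\sum_{k<T}\frac{\bar\eta^2}{\eta_k^2}G_k^2
=\frac{R_T}{T}\sum_{k<T}\frac{G_k\hat e_kY_k}{\eta_k^2},\label{eq:est}\\
R_T&:=\frac{\sum_{k<T}G_k^2/\eta_k^2}{\sum_{k<T}G_k^2v_k^2/\eta_k^2}\ \ge1 .\nonumber
\end{align}
Throughout, $\Lambda$ denotes a positive constant that is independent of $\bar\eta$ and may change between lines.

\section{RMPC-based policy at an unstable zero}\label{sec:policy}
In this section, we solve \eqref{eq:rmpc} near the operating point.

\begin{Definition}
A real number $\lambda>1$ is a \emph{trapping zero} if $p^\top Z=\lambda p^\top$ for some $p$ such that $y:=E^\top p\ge0$ and $y\ne0$.
\end{Definition}
For a controllable single-input system, every real zero above $1$ is trapping. We define the \emph{margin} $d(s)=p^\top(s-s_\theta)$. From \eqref{eq:zero},
\begin{align}\label{eq:margin}
d(s)=p^\top s+\frac{y^\top\theta}{\lambda-1},\qquad d(s^+)=\lambda d(s)-y^\top\sigma .
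\end{align}
Hence a negative margin tends to $-\infty$ under any inputs that respect the constraints.

\begin{Assumption}\label{as:zero}
The matrix $Z$ has a simple trapping zero $\lambda$ with $y>0$. Its other eigenvalues lie in the open unit disc.
\end{Assumption}
Let $P$ be the spectral projector of $Z$ onto its stable subspace, and let $\zeta=Ps$. At $\theta=0$, the state is a linear function of $(d,\zeta)$, and
\begin{align}\label{eq:stable}
\zeta^+=PZ\zeta-PE\sigma,
\end{align}
where $PZ$ is Schur stable. A bounded feasible trajectory therefore starts at $s$ exactly when $d(s)\ge0$.

Except in Section~\ref{sec:general}, we use this least restrictive terminal set, $X_{\mathrm f}=\{x:p^\top x\ge0\}$. Constraint \eqref{eq:term} then reads $d(x_N)\ge c_N\nu$ with $c_N=\|p^\top A_K^{N-1}B\|$. The proofs of Lemmas \ref{lem:mu}, \ref{lem:policy} and \ref{lem:adv} and of Theorem~\ref{th:radius} also hold for any larger $c_N$. Define the stacked vectors
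\begin{align*}
\bs&=(\sigma_0,\dots,\sigma_{N-1},d(x_N)),\qquad \bc=(c_0,\dots,c_N),\\
\bo&=(\lambda^{-1}y,\dots,\lambda^{-N}y,\lambda^{-N})>0 .
\end{align*}
Since $D$ is invertible, \eqref{eq:margin} shows that input profiles correspond one-to-one to vectors $\bs$ with $\bo^\top\bs=d(s)$. The tightened constraints are $\bs\ge\bc\nu$. We regard the cost as a function of $(\theta,s,\bs)$ that does not depend on the last entry of $\bs$. We call $\bo_l^{-1}\partial\Phi/\partial\bs_l$ the \emph{price} of entry $l$.

\begin{Assumption}\label{as:cost}
The cost is continuously differentiable in $(\theta,s,u)$. At the origin, the lowest price is attained at a single entry $l^\star$, which belongs to $\sigma_0$.
\end{Assumption}
Apart from ties, this assumption says that the nominal MPC stabilises the operating point. Indeed, by the proof of Lemma~\ref{lem:policy} with $\nu=0$, the nominal MPC gives $d^+=0$ if the cheapest entry belongs to $\sigma_0$, and $d^+=\lambda d$ otherwise.

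Let $b=B^\top p=D^\top y\neq0$. The closed loop will depend on three constants:
\begin{align}\label{eq:const}
\Gamma=\bo^\top\bc,\qquad \mu=\lambda-\frac{y^\top c_0}{\Gamma},\qquad\beta=\frac{\|b\|}{\Gamma}.
\end{align}

\begin{Lemma}\label{lem:mu}
We have $0<\beta\le\mu\le\lambda-\beta$. If $m=1$, then $\mu+\beta=\lambda$.
\end{Lemma}
\begin{proof}
The triangle inequality gives $\|b\|\le y^\top c_0$, with equality if $m=1$. This proves the claims on $\mu+\beta$. From $A_K=Z+EC_K$ we get $\lambda p^\top=p^\top A_K-y^\top C_K$. Iterating and multiplying by $B$,
\begin{align}\label{eq:b}
b^\top=\lambda^{1-N}p^\top A_K^{N-1}B-\sum_{j=1}^{N-1}\lambda^{-j}y^\top C_KA_K^{j-1}B .
\end{align}
Taking norms gives $\|b\|\le\lambda\Gamma-y^\top c_0$, that is, $\beta\le\mu$.
\end{proof}

\begin{Lemma}\label{lem:policy}
Let Assumptions \ref{as:zero} and \ref{as:cost} hold. Then \eqref{eq:rmpc} is feasible exactly when $d(s)\ge0$, and $r(s)=d(s)/\Gamma$. There is $w_0$ such that, for $w>w_0$, all $\bar\eta$ and all feasible $(\theta,s)$ in a fixed neighbourhood of the origin, the solution is unique and satisfies
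\begin{align}\label{eq:sol}
\eta=\min(\bar\eta,r),\qquad y^\top\sigma_0=y^\top c_0\eta+\lambda\Gamma(r-\eta).
\end{align}
The input $\hat\pi_\theta(s)+\eta v$, with $\|v\|\le1$, leads to
\begin{align}\label{eq:next}
r(s^+)=\eta\,(\mu+\beta\xi),\qquad\xi:=b^\top v/\|b\| .
\end{align}
\end{Lemma}
\begin{proof}
The conditions $\bs\ge\bc\nu$ and $\bo^\top\bs=d$ can be met exactly when $\Gamma\nu\le d$. This proves the first claim.

Every feasible $\bs$ lies in the simplex $\{\bs\ge0:\bo^\top\bs=d\}$, which shrinks to $0$ with $(\theta,s)$. So a minimiser exists, and near the origin $l^\star$ is strictly the cheapest entry on the whole simplex. Suppose that $\bs_l>\bc_l\nu$ for some $l\ne l^\star$. Lowering $\bs_l$ by $t/\bo_l$ and raising $\bs_{l^\star}$ by $t/\bo_{l^\star}$ is feasible and lowers the cost for small $t>0$. At the optimum, therefore, $\bs-\bc\nu$ vanishes outside entry $l^\star$, where it equals $\Gamma(r-\nu)/\bo_{l^\star}$.

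Along this segment, the derivative of $\Phi$ in $\nu$ is bounded by a constant $w_0$. For $w>w_0$, the optimal $\nu$ is the largest feasible one, which gives \eqref{eq:sol}.

The applied slack is $\sigma_0-\eta Dv$. By \eqref{eq:margin} and \eqref{eq:sol},
\begin{align*}
d^+=\lambda\Gamma r-y^\top\sigma_0+\eta b^\top v=\eta\,(\lambda\Gamma-y^\top c_0+b^\top v).
\end{align*}
Dividing by $\Gamma$ gives \eqref{eq:next}.
\end{proof}

The closed loop stays in the neighbourhood of Lemma~\ref{lem:policy}. Indeed, $0\le r(s^+)\le\lambda\bar\eta$ by Lemma~\ref{lem:mu}, and the applied slack satisfies $\sigma\ge0$ and $y^\top\sigma\le\lambda d$. With \eqref{eq:stable}, induction gives
\begin{align}\label{eq:local}
\|(s_k,a_k)\|\le\Lambda(\|s_0\|+\bar\eta)\quad\text{for all }k .
\end{align}
In Sections \ref{sec:radius}, \ref{sec:grad} and \ref{sec:fix}, Assumptions \ref{as:zero} and \ref{as:cost} are in force, $w>w_0$, $\|s_0\|+\bar\eta$ is small enough, and $r(s_0)\notin\{0,\bar\eta\}$.

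\section{Exploration radius in closed loop}\label{sec:radius}
The variables $\xi_k=b^\top v_k/\|b\|$ are independent, with density proportional to $(1-\xi^2)^{(m-1)/2}$ on $[-1,1]$. Let
\begin{align*}
M_k=\mu+\beta\xi_k,\qquad\chi=\Ex[\log M],\qquad z_k=\eta_k/\bar\eta .
\end{align*}
By Lemma~\ref{lem:mu}, $M>0$ almost surely (a.s.) and $\log M$ is integrable.

\begin{theorem}\label{th:radius}
The normalised radius obeys
\begin{align}\label{eq:z}
z_{k+1}=\min(1,M_kz_k).
\end{align}
The fraction of times at which $\eta_k<\bar\eta$ converges a.s.\ to a constant $\varrho$ that does not depend on $\bar\eta$. Moreover:
\begin{enumerate}
\item[i.] If $\chi<0$, then $k^{-1}\log z_k\to\chi$ a.s., and $\varrho=1$.
\item[ii.] If $\chi=0$, then for each $t>0$ the fraction of times with $z_k\ge t$ tends to $0$ a.s., and $\varrho=1$.
\item[iii.] If $\chi>0$ and $\mu-\beta<1$, then $0<\varrho<1$ and $z_k$ converges in law to some $z_\infty$. As $t\downarrow0$, $t^{-\kappa}\Pb(z_\infty<t)$ has a finite positive limit, where $\kappa>0$ solves $\Ex[M^{-\kappa}]=1$.
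\item[iv.] If $\mu-\beta\ge1$, then $z_k$ is nondecreasing and equals $1$ after an a.s.\ finite time, and $\varrho=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Equation \eqref{eq:z} follows from \eqref{eq:sol} and \eqref{eq:next}. Put $W_k=-\log z_k$, $X_k=-\log M_k$ and $\Sigma_k=\sum_{j<k}X_j$. Then $W_{k+1}=\max(0,W_k+X_k)$, which is Lindley's recursion, and
\begin{align*}
W_k=\Sigma_k+\max\big(W_0,-\min_{0\le j\le k}\Sigma_j\big).
\end{align*}
If $\chi<0$, then $\Sigma_k/k\to-\chi>0$ and the minimum stays bounded. This proves (i).

If $\chi>0$, we use two classical facts \cite[Chs.~III, VI, X, XIII]{asmussen}. First, $W_k$ reaches $0$ and returns there in finite mean time. Its law and its empirical law converge to that of $W_\infty=\sup_{j\ge0}\Sigma_j$, and $\Pb(W_\infty=0)>0$. Second, suppose that $X$ has a density, $\Ex[\mathrm e^{\kappa X}]=1$ for some $\kappa>0$, and $\Ex[X\mathrm e^{\kappa X}]<\infty$. Then $\mathrm e^{\kappa x}\Pb(W_\infty>x)$ has a finite positive limit (Cram\'er--Lundberg).

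In case (iv), $X<0$ a.s., and the first fact gives the claim. In case (iii), $\varrho=\Pb(W_\infty>0)\ge\Pb(X>0)>0$. The function $t\mapsto\Ex[M^{-t}]$ is strictly convex, with value $1$ and slope $-\chi$ at $0$. It tends to infinity as $t\to\infty$ if $\mu>\beta$, and as $t\uparrow(m+1)/2$ if $\mu=\beta$. So $\kappa$ exists and lies in the interior of its domain, and the second fact applies.

For (ii), replacing $X_k$ by $X_k-\delta$ with $\delta>0$ can only lower $W_k$. The upper frequency of $\{W_k\le x\}$ is therefore at most $\Pb(\sup_j(\Sigma_j-\delta j)\le x)$. As $\delta\downarrow0$, this tends to $\Pb(\sup_j\Sigma_j\le x)$, which is zero for a nondegenerate centred random walk.
\end{proof}

Without the perturbations, the multiplier in \eqref{eq:z} is $\mu$. Since $\chi<\log\mu$ by Jensen's inequality, it can happen that $\mu>1$ and $\chi<0$. The policy alone then reaches the full radius, and the exploration itself destroys it.

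\begin{Corollary}\label{cor:e}
Let $m=1$ and $\mu=\beta$. This holds for every horizon if $C=0$ and $K=0$, and also if $n=1$ and $0\le A_K\le\lambda$. Then the radius vanishes exponentially if and only if $\lambda<\mathrm e$. For $\lambda>\mathrm e$, $\varrho$ is the unique root in $(0,1)$ of $\lambda^{\varrho-1}=\varrho$, and
\begin{align}\label{eq:law}
\Pb(z_\infty<t)=\varrho\,t^{1-\varrho},\qquad0<t\le1 .
\end{align}
\end{Corollary}
\begin{proof}
In both listed cases, all contributions to the right side of \eqref{eq:b} have the same sign, so $\mu=\beta$. For $n=1$, this follows from $yC_K=(A_K-\lambda)p$. Lemma~\ref{lem:mu} gives $M=\lambda U$ with $U$ uniform on $[0,1]$. Hence $\chi=\log\lambda-1$.

For $\lambda>\mathrm e$, the strictly convex function $h(t)=\lambda^{t-1}-t$ has $h(0)>0$, $h(1)=0$ and $h'(1)>0$. It therefore has one root $\varrho$ in $(0,1)$. Let $z$ have the law \eqref{eq:law}, and put $\kappa=1-\varrho$ and $x=t/\lambda$. Then
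\begin{align*}
\Pb(\lambda Uz<t)&=\Ex[\min(1,x/z)]\\
&=\varrho x^\kappa+\kappa(x^\kappa-x)+\kappa x=x^\kappa=\varrho t^\kappa .
\end{align*}
So \eqref{eq:law} is invariant, and it is the limit law.
\end{proof}
In this class, $-\log z_k$ is the waiting time of the D/M/1 queue with load $1/\log\lambda$.

\section{Other costs and terminal sets}\label{sec:general}
In this section, we show that the collapse does not depend on the half-space terminal set or on Assumption~\ref{as:cost}. We take $\theta=0$ and allow any cost.

\begin{Assumption}\label{as:term}
The set $X_{\mathrm f}$ is a bounded control invariant polyhedron containing $0$. Its interior contains a steady state $s^\circ$ with slack $\sigma^\circ>0$. The matrix $A_K$ is Schur stable, and the RMPC returns $\eta=\min(\bar\eta,r(s))$.
\end{Assumption}
The scheme is recursively feasible, since the perturbed plan can be shifted and used with $\nu=0$. The next lemma explains why we consider trapping zeros. It adapts the classical argument for controllability with positive inputs~\cite{evans}, and it does not use Assumption~\ref{as:zero}.

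\begin{Lemma}\label{lem:iff}
Let Assumption~\ref{as:term} hold. If a trapping zero exists, then every feasible $s$ satisfies
\begin{align}\label{eq:upper}
0\le r(s)\le\lambda d(s)/(y^\top c_0),
\end{align}
so $r(0)=0$ for all $N$. Conversely, if $(A,B)$ is controllable and $r(0)=0$ for all $N$, then a trapping zero exists.
\end{Lemma}
\begin{proof}
By \eqref{eq:margin}, $d\ge0$ on a bounded control invariant set, and hence along every feasible plan. So $y^\top c_0\nu\le y^\top\sigma_0\le\lambda d(s)$.

For the converse, consider the convex cone of states reachable from $0$ with nonnegative slacks. It misses the interior of $X_{\mathrm f}$. Otherwise, a small increase of all slacks would give $r(0)>0$ for some $N$. By separation, there is $p_0$ with $p_0^\top s^\circ>0$ in the cone
\begin{align*}
\mathcal K=\{p:\ p^\top Z^jE\ge0\ \text{for all }j\ge0\}.
\end{align*}
This cone is closed, convex and invariant under $Z^\top$, and it is pointed by controllability. Iterating $s^\circ=Zs^\circ-E\sigma^\circ$ gives $p_0^\top Z^js^\circ\ge p_0^\top s^\circ>0$. So the spectral radius $\lambda$ of $Z^\top$ on the span of $\mathcal K$ is at least $1$.

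A linear map that preserves a closed, pointed and solid convex cone has an eigenvector in that cone for its spectral radius \cite[Ch.~1, Thm.~3.2]{berman}. This eigenvector $p$ has $E^\top p\ge0$, and $E^\top p\ne0$ by controllability. Since $1$ is not a zero, $\lambda>1$.
\end{proof}

\begin{theorem}\label{th:general}
Let Assumptions \ref{as:zero} and \ref{as:term} hold, and define
\begin{align*}
\Gamma_\infty=\sum_{j\ge0}\lambda^{-j-1}y^\top c_j,\qquad M_\infty=\lambda-\frac{y^\top c_0-\|b\|\xi}{\Gamma_\infty},
\end{align*}
where the $c_j$ are the stage back-offs. If $\Ex[\log M_\infty]<0$, then there are $N_0$, $\alpha>0$ and $\Lambda$ with the following property. For all $N\ge N_0$, all $\bar\eta\le1$, every cost and every feasible $s_0$,
\begin{align*}
\Pb\big((s_k,\eta_k)\to0\text{ exponentially}\big)\ge1-\Lambda(\|s_0\|/\bar\eta)^\alpha .
\end{align*}
\end{theorem}
\begin{proof}
In this proof, $\Lambda$ does not depend on $N$ or on $\varepsilon\in(0,1)$. We first show that, for $N\ge N_0(\varepsilon)$ and feasible $s$ with $\|s\|\le1$,
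\begin{align}\label{eq:lower}
r(s)\ge d(s)/\Gamma_\infty-\Lambda\varepsilon\|s\| .
\end{align}
Let $\Gamma'$ be the sum of the first $N$ terms of $\Gamma_\infty$. Put $t=\varepsilon\|s\|$ and $\nu=(d(s)-td(s^\circ))/\Gamma'$. It suffices to prove $r(s)\ge\nu$, so we may assume $\nu\ge0$. Note that $\nu\le\Lambda\|s\|$.

Choose the slacks $\sigma_j=c_j\nu+t\sigma^\circ$. Then $\tilde x_j=x_j-ts^\circ$ obeys $\tilde x_{j+1}=Z\tilde x_j-Ec_j\nu$, and $d(\tilde x_N)=0$ by the choice of $\nu$. Hence
\begin{align*}
\tilde x_N=(PZ)^N\tilde x_0-\nu\sum_{j<N}(PZ)^{N-1-j}PEc_j .
\end{align*}
Since $PZ$ and $A_K$ are Schur stable, $\|\tilde x_N\|+\|A_K^{N-1}B\|\nu\le\delta_N\|s\|$ for a sequence $\delta_N\to0$. By convexity, $X_{\mathrm f}$ contains a ball around $ts^\circ$ whose radius is a fixed multiple of $t$. So \eqref{eq:term} holds for large $N$, which proves \eqref{eq:lower}.

Now suppose also that $r(s)\le\bar\eta$, so that $\eta=r(s)$. Then $d^+\le\lambda d-(y^\top c_0-\|b\|\xi)\,r(s)$, and the bracket is nonnegative. Choose a norm $|\cdot|$ in which $PZ$ contracts by a factor $\tau<1$. By \eqref{eq:lower}, \eqref{eq:stable} and $y^\top\sigma\le\lambda d$,
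\begin{align*}
0\le d^+\le M_\infty d+\Lambda\varepsilon(d+|\zeta|),\quad|\zeta^+|\le\tau|\zeta|+\Lambda d .
\end{align*}
Letting $N\to\infty$ in \eqref{eq:b} shows that $M_\infty\ge0$. Since $\Ex[\log M_\infty]<0$, we have $\Ex[M_\infty^\alpha]<1$ for some $\alpha\in(0,1)$. Let $V=d^\alpha+q|\zeta|^\alpha$ with $q>0$. Subadditivity of $x\mapsto x^\alpha$ gives
\begin{align*}
\Ex[V^+\,|\,s]\le{}&\big(\Ex[M_\infty^\alpha]+(\Lambda\varepsilon)^\alpha+q\Lambda^\alpha\big)d^\alpha\\
&+\big(q\tau^\alpha+(\Lambda\varepsilon)^\alpha\big)|\zeta|^\alpha .
\end{align*}
Choosing first $q$ and then $\varepsilon$ small gives $\Ex[V^+|s]\le\tau_1V$ with $\tau_1<1$.

By \eqref{eq:upper}, there is $V_0>0$ such that $V\le V_0\bar\eta^\alpha$ implies $r(s)\le\bar\eta$ and $\|s\|\le1$. The process $\tau_1^{-k}V(s_k)$, stopped on leaving this set, is a nonnegative supermartingale. It leaves the set with probability at most $V(s_0)/(V_0\bar\eta^\alpha)$. If it does not leave, it is a.s.\ bounded, so $s_k$ and $\eta_k$ decay exponentially.
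\end{proof}
Thus the boundary captures nearby states even when the MPC cost pulls them away from it.

\section{Bias of the Policy Gradient}\label{sec:grad}
We return to the setting of Section~\ref{sec:radius}, with $m=1$ and $L$ continuously differentiable. The symbol $o(1)$ denotes a quantity that tends to zero uniformly as $\|s_0\|+\bar\eta\to0$.

Without exploration, $r/\bar\eta$ evolves under the map $f(x)=\mu\min(x,1)$. Writing $f^j$ for its iterates, let
\begin{align*}
F(x)=\sum_{j\ge0}\gamma^jf^j(x),\quad S(z,\xi)=\frac{F(z\mu+z\beta\xi)-F(z\mu)}{z\beta\xi}.
\end{align*}
Each $f^j$ is concave, nondecreasing and zero at $0$, and $f^0$ is the identity. Secant slopes of a concave function do not decrease when the endpoints move left. Therefore
\begin{align}\label{eq:S}
1\le S(1,\xi)\le F(\mu)/\mu,\qquad S(z,\xi)\ge S(1,\xi)
\end{align}
for $0<z\le1$.

\begin{Lemma}\label{lem:adv}
Let $G^\circ=-1/(D(\lambda-1))$. There is a nonzero vector $\psi$, depending only on the plant and $\gamma$, such that with $\ell=\psi^\top\nabla L(0,0)$,
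\begin{align}
G(s)&=G^\circ\big(1-\mu\mathbf 1\{z<1\}\big),\label{eq:G}\\
\mathcal A(s,\hat\pi_\theta(s)+\hat e)&=(\ell+o(1))\,\hat e\,S(z,\xi).\label{eq:A}
\end{align}
These hold for all $s$ of the size \eqref{eq:local} with $r(s)\notin\{0,\bar\eta\}$, and for all $\hat e=\eta v$ with $0<|v|\le1$.
\end{Lemma}
\begin{proof}
We have $D\hat\pi_\theta=\theta-Cs-\sigma_0$ and $\partial d/\partial\theta=y/(\lambda-1)$. By \eqref{eq:sol}, $\partial\sigma_0/\partial\theta$ equals $\lambda/(\lambda-1)$ if $r>\bar\eta$, and $(\lambda-\mu)/(\lambda-1)$ if $r<\bar\eta$. This gives \eqref{eq:G}.

Consider two trajectories from $s$ under $\hat\pi_\theta$, one of which has its first input perturbed by $\hat e$. Denote their differences by $\delta$. Then $\delta d_0=0$, $\delta\zeta_0=0$, and by \eqref{eq:next},
\begin{align*}
\delta d_{j+1}=\Gamma\bar\eta\,\big[f^j(z\mu+z\beta\xi)-f^j(z\mu)\big].
\end{align*}
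These numbers all have the same sign, and
\begin{align*}
\Delta:=\textstyle\sum_{j\ge0}\gamma^j\delta d_{j+1}=b\,\hat e\,S(z,\xi).
\end{align*}
From $y\,\delta\sigma_j=\lambda\delta d_j-\delta d_{j+1}$ and \eqref{eq:stable}, we obtain
\begin{align*}
&\textstyle\sum_j\gamma^j\delta d_j=\gamma\Delta,\qquad\sum_j\gamma^j\delta\sigma_j=(\gamma\lambda-1)\Delta/y,\\
&\textstyle\sum_j\gamma^j\delta\zeta_j=-\gamma(I-\gamma PZ)^{-1}PE\sum_j\gamma^j\delta\sigma_j .
\end{align*}
The pair $(s,a)$ is an invertible linear function of $(d,\zeta,\sigma)$. Hence $\sum_j\gamma^j(\delta s_j,\delta a_j)=\psi\Delta/b$ for a fixed vector $\psi$. It is nonzero because $\gamma$ and $\gamma\lambda-1$ cannot both vanish.

Since the $\delta d_j$ have a common sign, the same relations give $\sum_j\gamma^j\|(\delta s_j,\delta a_j)\|\le\Lambda|\Delta|$. By \eqref{eq:local} and the mean value theorem, the stage costs at time $j$ differ by $(\nabla L(0,0)+o(1))^\top(\delta s_j,\delta a_j)$. The discounted sum of these differences is \eqref{eq:A}.
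\end{proof}

If $\mu>1$, the unperturbed loop converges to a steady state with $r=\mu\bar\eta>\bar\eta$. The policy is affine around this state, and $S(1,\xi)=1$ for small $\xi$. The true gradient \eqref{eq:g} is therefore
\begin{align}\label{eq:true}
g=G^\circ(\ell+o(1)),
\end{align}
and the term $o(1)$ vanishes if $L$ is affine.

\begin{theorem}\label{th:sign}
Let $\mu\varrho>1$ and $\ell\ne0$, and let the targets be exact, $Y_k=\mathcal A(s_k,a_k)$. Then, for all small enough $\|s_0\|+\bar\eta$,
\begin{align*}
\limsup_{T\to\infty}\frac{\hat g_T}{g}\le\frac{1-\mu\varrho}{4}<0\quad\text{a.s.}
\end{align*}
In the class of Corollary~\ref{cor:e}, $\mu\varrho>1$ holds exactly when $2<\lambda<4$.
\end{theorem}
\begin{proof}
The hypothesis implies $\mu>1$, so \eqref{eq:true} holds. Almost surely, $r(s_k)\notin\{0,\bar\eta\}$ for all $k$. Lemma~\ref{lem:adv} gives
\begin{align*}
\frac{G_k\hat e_kY_k}{g\,\eta_k^2}=(1+o(1))\big(1-\mu\mathbf 1\{z_k<1\}\big)\xi_k^2S(z_k,\xi_k).
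\end{align*}
Let $|o(1)|\le\varepsilon<1$ and $H_k=\xi_k^2S(1,\xi_k)$. By \eqref{eq:S}, the right side is at most
\begin{align*}
\big[(1+\varepsilon)\mathbf 1\{z_k=1\}-(1-\varepsilon)(\mu-1)\mathbf 1\{z_k<1\}\big]H_k .
\end{align*}
The variable $H_k$ is bounded and independent of the past, including $z_k$. By the strong law for bounded martingale differences and Theorem~\ref{th:radius}, the time average of this bound tends to
\begin{align*}
\big[(1+\varepsilon)(1-\varrho)-(1-\varepsilon)(\mu-1)\varrho\big]\,\Ex[H].
\end{align*}
Since $\Ex[H]\ge\Ex[\xi^2]=1/3$, this limit is at most $(1-\mu\varrho)/4$ for small $\varepsilon$. The factor $R_T\ge1$ in \eqref{eq:est} can only decrease a negative number, which proves the bound.

In the class of Corollary~\ref{cor:e}, $\mu=\lambda/2$. For $\lambda\le\mathrm e$ we have $\varrho=1$, and the condition is $\lambda>2$. For $\lambda>\mathrm e$, the condition $\varrho>2/\lambda$ is equivalent to $h(2/\lambda)>0$. This reads $(\log\lambda)/\lambda>(\log4)/4$, that is, $\lambda<4$.
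\end{proof}

A better critic does not help. Letting $\hat e\to0$ in \eqref{eq:A}, the exact product $G\nabla_a\mathcal A$ at $s_k$, $k\ge1$, is a.s.\ equal to $g(1+o(1))(1-\mu\mathbf 1\{z_k<1\})F'(\mu z_k)$. Since $F'\ge F'(\mu)=1$, its time average divided by $g$ has upper limit at most $1-\mu\varrho+o(1)$.

The bias thus comes from the visited states. The derivative $G$ jumps at a distance of order $\bar\eta$ from the steady state, and the exploration moves the state by the same order. Theorem~\ref{th:sign} does not contradict the state-by-state calculations of \cite{partII,source}. It shows that the state distributions with and without exploration cannot be interchanged in them, even as $\bar\eta\to0$.

We next consider noisy data. Let $\epsilon_k$ be independent $\mathcal N(0,\varsigma^2)$ variables with $\varsigma>0$, independent of the exploration.

\begin{theorem}\label{th:noise}
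\begin{enumerate}
\item[i.] Let $Y_k=\mathcal A(s_k,a_k)+\epsilon_k$. If $\mu\ne1$ and $\Ex[1/M]>1$, then $|\hat g_T|\to\infty$ in probability. In the class of Corollary~\ref{cor:e}, this holds for every $\lambda\ne2$.
\item[ii.] Let $\chi<0$, and let the data be $(s_k,a_k,L(s_k,a_k)+\epsilon_k)_{k\ge0}$. Then no estimator of $G^\circ\ell$ is consistent for all affine $L$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Given the trajectory, $\hat g_T$ is Gaussian with variance
\begin{align*}
\frac{\varsigma^2R_T}{T^2}\sum_{k<T}\frac{G_k^2}{\eta_k^2}\ \ge\ \frac{\varsigma^2\min_kG_k^2}{\bar\eta^2\,(T\min_{k<T}z_k)^2}.
\end{align*}
By \eqref{eq:G}, $|G_k|$ is bounded away from zero. It therefore suffices to show that $T\min_{k<T}z_k\to0$ in probability.

Let $I\ge0$ be the Legendre transform of $t\mapsto\log\Ex[\mathrm e^{tX}]$. By convex duality, $\sup_x(x-I(x))=\log\Ex[1/M]>0$. We can thus choose $I(x)<x_1<x_2<x$. Cram\'er's theorem \cite[Thm.~2.2.3]{dembo} gives $\liminf_jj^{-1}\log\Pb(\Sigma_j>jx_2)\ge-I(x)$.

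Split the first $T-1$ increments into blocks of length $j=\lfloor(\log T)/x_1\rfloor$. For some $\delta>0$ and large $T$, each block sum exceeds $jx_2$ with probability at least $T^{\delta-1}$. The blocks are independent and there are about $T/j$ of them, so one of them does so with probability tending to one. At the end of that block, $W_k\ge jx_2$. Hence $Tz_k\le\mathrm e^{x_2}T^{1-x_2/x_1}\to0$. Finally, $\Ex[1/(\lambda U)]=\infty$.

(ii) By Theorem~\ref{th:radius}, $d(s_k)$ decays exponentially a.s. So do the slack, $\zeta_k$ and $(s_k,a_k)$. Take two linear costs $L$ and $L'$ with different values of $\ell$, which exist since $\psi\neq0$. The law of the trajectory is the same for both, and $\sum_k(L-L')(s_k,a_k)^2<\infty$ a.s.

Gaussian product measures with a common variance and square-summable mean differences are equivalent (Cameron--Martin). The two laws of the entire data sequence therefore have the same null sets. A consistent estimator would have a subsequence converging a.s.\ to different constants under the two laws, which is impossible.
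\end{proof}

\section{Corrected tightening}\label{sec:fix}
In this section, we find the exact margin that sustained exploration needs. Define
\begin{align}\label{eq:star}
\Gamma^\star=\frac{y^\top c_0+\|b\|}{\lambda-1}.
\end{align}
The \emph{corrected RMPC} replaces the terminal coefficient $c_N$ by
\begin{align}\label{eq:fix}
c_N+\lambda^N\max(0,\Gamma^\star-\Gamma).
\end{align}
This changes $\Gamma$ to $\max(\Gamma,\Gamma^\star)$ and adds no variable or constraint.

\begin{theorem}\label{th:fix}
\begin{enumerate}
\item[i.] For any $m$, we have $\varrho=0$ if and only if $\Gamma\ge\Gamma^\star$. The corrected RMPC has the feasible set of the nominal MPC. Its radius never decreases, and it equals $\bar\eta$ after an a.s.\ finite time. If $d(s_0)\ge\max(\Gamma,\Gamma^\star)\bar\eta$, it equals $\bar\eta$ at all times.
\item[ii.] For $m=1$, with exact targets or with those of Theorem~\ref{th:noise}(i), the corrected RMPC gives $\limsup_T|\hat g_T-g|=o(1)$ a.s. If $L$ is affine, then $\hat g_T\to g$ a.s.
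\item[iii.] Consider any causal controller whose input is perturbed by $\bar\eta v_k$ at every step. If it a.s.\ respects the constraints and keeps the state bounded, then $d(s_0)\ge\Gamma^\star\bar\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By \eqref{eq:const}, $\mu-\beta=\lambda-(\lambda-1)\Gamma^\star/\Gamma$. So $\mu-\beta\ge1$ exactly when $\Gamma\ge\Gamma^\star$. The claims follow from Lemma~\ref{lem:policy} and Theorem~\ref{th:radius}.

(ii) After a finite time, $z_k=1$ and $G_k=G^\circ$. Also $S(1,\xi_k)=1$, because $\mu-\beta\ge1$ and $F$ has slope $1$ on $[1,\infty)$. The $k$th term of the last sum in \eqref{eq:est} is then $G^\circ(\ell+o(1))v_k^2$, plus $G^\circ v_k\epsilon_k/\bar\eta$ in the noisy case. By the strong law, $R_T\to3$, the $v_k^2$ average to $1/3$, and the noise terms average to zero. Comparing with \eqref{eq:true} gives the claim.

(iii) Boundedness and \eqref{eq:margin} force $d(s_k)\ge0$ for all $k$. The variable $v_k$ is independent of the unperturbed input, and its support is the whole ball. So the unperturbed slack is a.s.\ at least $c_0\bar\eta$. Summing \eqref{eq:margin}, we obtain a.s.
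\begin{align*}
d(s_0)\ge\bar\eta\sum_{k<T}\lambda^{-k-1}\big(y^\top c_0-\|b\|\xi_k\big).
\end{align*}
With positive probability, $\xi_0,\dots,\xi_{T-1}$ all lie in any given neighbourhood of $-1$. Hence $d(s_0)\ge(1-\lambda^{-T})\Gamma^\star\bar\eta$ for every $T$.
\end{proof}

\section{Examples}\label{sec:ex}
We give two examples, both in closed form. The first is
\begin{align*}
s^+=As+a,\qquad a-(\lambda-A)s\le\theta,\qquad 0\le A\le\lambda,
\end{align*}
with $K=0$. For $A=\lambda$, it is an unstable plant with a learned input bound. For $A<1$, it is a stable plant with a non-minimum-phase constraint.

Let $L=(s+1)^2$, $\Phi=\sum_{j=1}^N\gamma^j(x_j+1)^2$ and $\gamma\in(0,1)$, so that the set-point lies beyond the constraint. The price of $\sigma_j$ is $-2\sum_{i=j+1}^N(\gamma\lambda)^i$, so Assumption~\ref{as:cost} holds. We find $p=y=b=1$, $\Gamma=2/\lambda$, $\Gamma^\star=2/(\lambda-1)$ and $G^\circ\ell=-2\gamma/(\lambda-1)$. The true gradient is negative, since relaxing the bound lowers the cost. The uncorrected scheme behaves as follows.

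\begin{center}\small
\begin{tabular}{lll}
\hline
Zero & Radius & Gradient estimate\\
\hline
$1<\lambda\le2$ & collapses & none is consistent\\
$2<\lambda<\mathrm e$ & collapses & wrong sign\\
$\lambda=\mathrm e$ & time average is $0$ & wrong sign\\
$\mathrm e<\lambda<4$ & law \eqref{eq:law} & wrong sign\\
$\lambda\ge4$ & law \eqref{eq:law} & diverges\\
\hline
\end{tabular}
\end{center}
The first and last rows refer to noisy data, and the others to exact targets. For $\lambda=3$, the radius is below $\bar\eta$ about $83\%$ of the time, however small $\bar\eta$ is. For $\lambda=4$, it is below $\bar\eta$ exactly half of the time. The correction \eqref{eq:fix} removes all of these effects.

The second example is $s^+=\lambda s+a_1+\dots+a_m$ with $a\le\theta$ and $K=0$. We use the same cost and add a positive multiple of the first entry of $u_0$ to break the tie between the inputs. Then $\mu=\beta=\lambda/(1+\sqrt m)$. By Jensen's inequality, the radius collapses for all $1<\lambda\le1+\sqrt m$. For every unstable pole, it therefore collapses once there are enough actuators.

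\section{CONCLUSION}\label{sec:conc}
This paper derived the closed-loop law of the exploration radius of an RMPC scheme that is robust to a perturbation of its first input only. At a real unstable zero of the active constraints, the radius can collapse or remain intermittent. The policy gradient estimate can then have the wrong sign or diverge, although the exploration is exactly CI at every step. A margin of $\Gamma^\star\bar\eta$ is necessary and sufficient to sustain the exploration, and one terminal coefficient provides it. The results concern linear systems without process noise and with one unstable zero, and the gradient results assume a single input. Nonlinear or disturbed dynamics and several unstable zeros remain open.

\end{document}
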